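# Sharp Limits on Robust Learning of $k$-local Lindbladians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a $k$-local Lindblad model of weighted interaction strength $\bar\alpha$ can be fitted to $n$-qubit dynamics lying outside the model class. Fix $k$, let the true generator be $K$-local with diamond norm $\mathcal O_k(\bar\alpha n)$, and let $\mathrm{opt}$ be its diamond distance from the class. For inverse-polynomial $\varepsilon/\bar\alpha$, the number of samples needed to reach diamond error $C\cdot\mathrm{opt}+\varepsilon$ is
$$
\exp\left[\Theta_k\left(\frac{K}{C^{1/k}}\log\Big(1+\frac{n}{KC^{1/k}}\Big)\right)\right]
$$
up to factors polynomial in $n$, for all $C\ge1$ and $k\le K\le n$. The lower bound allows ancillas, adaptivity and intermediate control. The upper bound uses only random product-Pauli preparations and measurements, with no bound on classical running time. In particular, for $K=n$ the best factor attainable with polynomially many samples has order $(n/\log n)^{k/2}$, and a constant factor costs $e^{\Theta(n)}$ samples.

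We also prove that two bounds of Möbus, Bergamaschi, Stilck França and Rouzé are optimal up to logarithms under their restrictions on the data. Their entrywise misspecification factor $n^{k-1}$ is necessary for estimators based on $k$-local Pauli overlaps. Their sample count $\bar\alpha^2n^{2k}\varepsilon^{-2}$ for diamond recovery inside the class is necessary for product inputs and single-qubit Pauli measurements.

## 1 Introduction

Noise models for quantum hardware are almost always local. One keeps the Hamiltonian terms and jump operators acting on at most $k$ qubits, which leaves polynomially many parameters, and fits them to data. Several recent algorithms do this efficiently without knowing which interactions are present [1–3].

No device follows such a model exactly. Effective Hamiltonians contain higher-order terms, and rare errors can affect many qubits at once. A useful guarantee must therefore compare the learned generator with the best local model. Möbus, Bergamaschi, Stilck França and Rouzé prove a guarantee of this type [1, Prop. 6.1]. If the true generator is at diamond distance $\mathrm{opt}$ from the class, their protocol recovers each coefficient of a best model with bias $\widetilde{\mathcal O}_k(n^{k-1})\,\mathrm{opt}$. Summing over the coefficients gives diamond error $\widetilde{\mathcal O}_k(n^{2k-1})\,\mathrm{opt}$. With unlimited data the factor could be reduced to one. We ask:

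> *How much amplification of model error is unavoidable when a $k$-local Lindbladian is learned from a given number of experiments?*

We answer this question up to constants in the exponent of the sample count, for every approximation factor and every locality of the true generator.

### 1.1 Main results

Throughout, $k$ is fixed and $n\ge k+2$. As in [1], the model class $\mathfrak L_{k,\bar\alpha}$ consists of all sums $\sum_e\mathcal L_e$ of Lindbladians acting on regions of size $|e|\le k$ such that
$$
\max_{u\in[n]}\sum_{e\ni u}\|\mathcal L_e^\dagger\|_{2\to2}\le\bar\alpha .
$$
Its members have diamond norm at most $2^k\bar\alpha n$. A *target* is any Lindbladian $\mathcal L$ with
$$
\|\mathcal L\|_\diamond\le\Lambda:=2^{k+1}\bar\alpha n,
\qquad\text{and we set}\qquad
\mathrm{opt}:=\min_{\mathcal L'\in\mathfrak L_{k,\bar\alpha}}\|\mathcal L-\mathcal L'\|_\diamond .
$$
For a generator of larger norm, the zero model already has error at most $2\,\mathrm{opt}$. Write $\mathcal L=\sum_{P,Q}\chi_{P,Q}\,P\bullet Q$ in the Pauli basis. The target is *$K$-local* if $\chi_{P,Q}=0$ whenever $|\operatorname{supp}P\cup\operatorname{supp}Q|>K$. Taking $K=n$ imposes no restriction.

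A *$(C,\varepsilon)$-learner* for a family of targets outputs, for each of them and with probability at least $2/3$, a superoperator satisfying
$$
\|\widehat{\mathcal L}-\mathcal L\|_\diamond\le C\cdot\mathrm{opt}+\varepsilon .
$$
We write $N$ for its worst-case number of channel uses, or samples, and $T$ for its worst-case total evolution time.

**Theorem 1.1 (The cost of robustness; see Thms. 3.3 and 4.5).** *Let $k\le K\le n$, $C\ge1$ and $0<\varepsilon\le\bar\alpha n/(32k)$. Put*
$$
r:=C^{-1/k},\qquad \mathcal E:=Kr\log(1+nr/K).
\tag{1}
$$
*Every $(C,\varepsilon)$-learner for $K$-local targets, even with ancillas, adaptivity and control, satisfies*
$$
\min\{N,\bar\alpha T\}\ge \frac{e^{c_k\mathcal E}}{6n^3},
$$
*where $c_k>0$ depends only on $k$. Conversely, there is such a learner that uses*
$$
n^{\mathcal O_k(1)}(\Lambda/\varepsilon)^4\,e^{\mathcal O(\mathcal E)}
$$
*nonadaptive product-Pauli experiments and outputs a member of $\mathfrak L_{k,\bar\alpha}$. Its classical postprocessing is not claimed to be efficient.*

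The hard targets are classical spin Hamiltonians with on-site depolarizing noise. The matching protocol uses the same random preparations and measurements as [1].

**Polynomial resources.** Let $\varepsilon=\bar\alpha n^{-a}$ with $a>0$ fixed. Corollary 5.2 gives the order of the best factor attainable with polynomially many samples.

| Promise on the target | Optimal order of $C$ |
|---|---|
| none | $(n/\log n)^{k/2}$ |
| $K$-local, with $k\le K\le n^{1/2-c}$ for a fixed $c>0$ | $K^k$ |
| any locality, coefficient mass at most $\bar\alpha$ at each site | $(\log n)^k$ |

Polynomial classical time suffices for a valid model with factor $\mathcal O_k(n^{k/2})$. More generally, suppose the models are confined to a supplied hypergraph $E$ containing all singletons. For unrestricted targets, the optimal factor is then $\sqrt{|E|}$ up to logarithms (Theorem 5.3).

**Limits of local inversion.** The estimator of [1] uses only Pauli overlaps on regions of at most $k$ qubits. This restriction alone forces its entrywise loss.

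**Theorem 1.2 (Local overlaps; informal, see Thm. 6.1).** *Let $k\le w\le n$. Among estimators that see only the exact Pauli overlaps on regions of at most $w$ qubits, at all times, the optimal entrywise error for unrestricted targets is $\Theta_k((1+n/w^2)^{k-1})\cdot\mathrm{opt}$.*

**The realizable case.** For $\mathrm{opt}=0$, diamond recovery uses $\widetilde{\mathcal O}_k(\bar\alpha^2n^{2k}\varepsilon^{-2})$ samples in [1, Thm. 5.3]. The lower bound in [1, Thm. 7.2] scales as $n^k$ and does not keep the strength bounded. We close this gap in the access model of that paper.

**Theorem 1.3 (Pauli measurements; see Thm. 7.1).** *Let $0<\varepsilon\le\bar\alpha n/(64k)$. An adaptive protocol with product inputs, arbitrary evolution times and single-qubit Pauli measurements needs $\Omega_k(\bar\alpha^2n^{2k}\varepsilon^{-2})$ samples to learn $\mathfrak L_{k,\bar\alpha}$ to diamond error $\varepsilon$.*

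### 1.2 Technical overview

**Hiding a mean-field interaction.** For unknown signs $s_i$, let $u=n^{-1}\sum_is_iZ_i$. The Hamiltonian $u^k$ is $k$-local. We replace it by a degree-$K$ polynomial $\varphi(u)$ that stays within $\mathcal O(r^k)$ of $u^k$ and is extremely flat near zero. Unless a probe is already correlated with $s$, it only explores this flat region. The root mean square of $\varphi(u)$ is $e^{-\Omega(\mathcal E)}$, and a hybrid argument turns this into the lower bound.

**Damping the generator.** We construct a linear map $\mathcal N_z$ on superoperators with $\mathcal N_1$ equal to the identity. It has three properties:

- On $K$-local generators it is a polynomial of degree at most $K$ in $z$.
- It contracts the diamond norm on an interval containing zero in its interior.
- Process shadows estimate any bounded test of $\mathcal N_z\Phi$ with second moment $e^{\mathcal O(nz^2)}$, for every channel $\Phi$ and small $z\ge0$.

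We fit the model after damping, at $z\asymp r$. Undoing the damping on $k$-local generators costs a factor $\mathcal O_k(r^{-k})$, which settles the case $K=n$. For smaller $K$ we estimate at smaller $z$ and extrapolate. Contractivity at negative $z$ makes extrapolation of degree $\mathcal O_k(1+Kr)$ sufficient, and this matches the lower bound.

### 1.3 Comparison with related work

**Learning open quantum systems.** The algorithms of [1–3] learn local generators. Chen and Yu [4] learn arbitrary Lindbladians entrywise with Clifford experiments. They also determine, up to logarithms, the entrywise sample complexity of the $k$-local problem for $k\ge3$. Zhou and Gong [5] estimate coefficients of nonlocal generators with product-Pauli experiments. The lower bounds in [2–4] concern coefficient accuracy for well-specified models.

The factor $\mathcal O_k(n^{k/2})$ follows from the estimators of [4, 5] by a short Cauchy–Schwarz argument, given in Section 5. To our knowledge, neither a superconstant lower bound on the approximation factor nor its tradeoff with the sample count was known for Lindbladian learning.

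**Approximately linear set functions.** The closest precedent for Theorem 1.1 is classical. Chierichetti, Das, Dasgupta and Kumar [6] study set functions that are uniformly close to linear. They show that polynomially many value queries achieve the factor $\mathcal O(\sqrt n)$ and cannot beat $\widetilde\Omega(\sqrt n)$. Feige, Feldman and Talgam-Cohen [7] reduce the number of queries to $\mathcal O(n)$. The idea of concealing a hidden direction on most of the cube comes from [6]. Our lower bound treats every degree $k$, targets of bounded degree $K$, and quantum access. Uniform learning of Boolean polynomials under stochastic noise is studied in [8].

**Shadows and population recovery.** We use the process shadows of [9] and the median-of-means analysis of [10]. Weighting a record according to its observed flips is an idea from the Pauli error estimation of Flammia and O'Donnell [11]. The new ingredient is the second-moment bound of Lemma 4.3.

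**Polynomial and hybrid methods.** The hybrid argument follows [12, 13]. Amplifying a polynomial by a majority vote, and applying one-variable polynomial inequalities along a noise semigroup, are standard techniques; see [14] and [15]. Theorem 1.2 adapts the approximate inclusion–exclusion of Linial and Nisan [16] and the symmetrization argument used in [17].

**Organization.** Section 2 fixes notation. Sections 3 and 4 prove the two halves of Theorem 1.1, and Section 5 treats polynomial resources. Sections 6 and 7 prove Theorems 1.2 and 1.3.

## 2 Framework

**Access models.** A *general protocol* makes at most $N$ calls to $e^{t\mathcal L}$. It may keep ancillas, apply arbitrary quantum operations between calls, and choose each duration $t\ge0$ from its earlier classical outcomes.

A *process-shadow experiment* prepares each qubit in a uniformly random Pauli eigenstate and makes one call. It then measures each qubit in an independent, uniformly random Pauli basis.

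**Norms.** The diamond norm is the completely bounded trace norm. For $v=(P,Q)$ put $S_v:=\operatorname{supp}P\cup\operatorname{supp}Q$, and let $\|\chi\|_{\mathrm{loc},1}:=\max_u\sum_{v:u\in S_v}|\chi_v|$. The $\chi$-matrix of a superoperator $\Delta$ is its normalized Choi operator in the Bell basis. Hence
$$
\Big(\sum_v|\chi_v|^2\Big)^{1/2}\le\|\chi\|_{\mathrm{tr}}\le\|\Delta\|_\diamond\le\sum_v|\chi_v| .
\tag{2}
$$
On $m$ qubits, $\|\Delta\|_\diamond\le2^m\|\Delta\|_{2\to2}$. For every target, Taylor's formula gives
$$
\big\|t^{-1}(e^{t\mathcal L}-\mathrm{id})-\mathcal L\big\|_\diamond\le t\Lambda^2/2 .
\tag{3}
$$

**Tests.** Let $V_K$ be the real space of Hermiticity-preserving superoperators with $\chi_v=0$ for $|S_v|>K$. Its dimension is $\sum_{j\le K}\binom nj15^j\le(15en/K)^K$.

A *test* is a functional $F(\Delta)=\operatorname{Tr}[O(\Delta\otimes\mathrm{id})(\rho)]$, where $\rho$ is a state and $O$ is Hermitian with $\|O\|_\infty\le1$. The diamond norm of a Hermiticity-preserving map is attained by a test [18, Sec. 3.3]. Choose such a test for each point of a $1/2$-net of the unit sphere of $V_K$. This gives a set $\mathcal F_K$ with
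$$
|\mathcal F_K|\le5^{\dim V_K},\qquad
\|\Delta\|_\diamond\le2\max_{F\in\mathcal F_K}|F(\Delta)|\quad(\Delta\in V_K).
\tag{4}
$$

**Polynomial inequalities.** We use three classical inequalities of Chebyshev and the Markov brothers [19]. By duality they hold for a polynomial $g(z)=\sum_{j\le K}g_jz^j$ with values in any real normed space.

- **(P1)** If $\|g\|\le1$ on $[-b,b]$, then $\|g_j\|\le(K/b)^j/j!$.
- **(P2)** If $\|g\|\le1$ on $[0,x]$ with $0<x\le1$, then $\|g(1)\|\le(4/x)^K$.
- **(P3)** If $\|g\|\le1$ on $[0,m]$, then $\|g'\|\le2K^2/m$ on $[0,m]$.

For odd $d$, let $T_d$ be the Chebyshev polynomial and put $q_d(u):=(T_d(u)/(du))^2$. This is an even polynomial of degree $2(d-1)$, and on $[-1,1]$ it satisfies
$$
0\le q_d(u)\le\min\{1,(du)^{-2}\},\qquad 1-q_d(u)\le d^2u^2 .
\tag{5}
$$
Indeed, for $u=\sin\theta$,
$$
q_d(u)=\Big(\frac{\sin d\theta}{d\sin\theta}\Big)^2=1-\frac2{d^2}\sum_{i,j=1}^d\sin^2((i-j)\theta).
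$$
Now use $|\sin j\theta|\le|j||u|$ and $\sum_{i,j}(i-j)^2\le d^4/6$.

**The exponent.** Logarithms are natural. Put $\psi(a,b):=a\log(1+b/a)$, so that $\mathcal E=\psi(Kr,nr^2)$. This function is increasing in both arguments, homogeneous of degree one, and subadditive in $a$. It satisfies $\psi(a,b)\le b$, and $\psi(a,b)\ge b/2$ when $b\le a$.

## 3 Lower bound for model-misspecified learning

### 3.1 Hiding a classical Hamiltonian

Let $\Pi_i$ replace qubit $i$ by the maximally mixed state. Set
$$
\gamma:=\bar\alpha/2,\qquad \mathcal L_0:=\gamma\sum_{i=1}^n(\Pi_i-\mathrm{id}).
$$
This generator has weighted strength $\bar\alpha/2$. For $f:\{\pm1\}^n\to\mathbb R$ and $s\in\{\pm1\}^n$, define
$$
H_s^f:=8\varepsilon f(s_1Z_1,\dots,s_nZ_n),\qquad
\mathcal L_s^f:=\mathcal L_0-i[H_s^f,\bullet].
$$
We write $\|f\|_2$ for the root mean square of $f$ on the cube. The next lemma applies to any model class containing $\mathcal L_0$, with $\mathrm{opt}$ measured from that class.

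**Lemma 3.1 (Hiding lemma).** *Let $0<\varepsilon\le\bar\alpha n/32$. Suppose that $|f|\le1$ and $\max f-\min f\ge1/2$. Suppose also that $|f-g|\le1/(16C)$ for a function $g$ such that every $\mathcal L_s^g$ is a model. Then every general protocol that is a $(C,\varepsilon)$-learner for $\mathcal L_0$ and all $\mathcal L_s^f$ satisfies*
$$
\min\{T,\;4nN/\bar\alpha\}\ge\frac1{24\,\varepsilon\|f\|_2}.
$$

*Proof.* We drop the superscript $f$. Each $\mathcal L_s$ is a target, since $\|\mathcal L_s\|_\diamond\le\bar\alpha n+16\varepsilon\le\Lambda$. Comparison with $\mathcal L^g_s$ gives $\mathrm{opt}\le\varepsilon/C$. The permitted error is therefore at most $2\varepsilon$ for $\mathcal L_s$, and it is $\varepsilon$ for $\mathcal L_0$.

Apply the commutator to $|x\rangle\langle y|$, where $x$ and $y$ have extreme energies. This gives $\|\mathcal L_s-\mathcal L_0\|_\diamond\ge4\varepsilon$. Hence, for every $s$, the output laws under $\mathcal L_s$ and $\mathcal L_0$ have total variation distance at least $1/3$.

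Next consider one call on a state $\rho$ of the system and ancillas that does not depend on $s$. Duhamel's formula reads
$$
e^{t\mathcal L_s}\rho-e^{t\mathcal L_0}\rho
=-i\int_0^te^{\theta\mathcal L_s}\big([H_s,\rho_\theta]\big)\,d\theta,
\qquad \rho_\theta:=e^{(t-\theta)\mathcal L_0}\rho .
$$
For uniform $s$ we have $\mathbb E_sH_s^2=(8\varepsilon\|f\|_2)^2I$. By Cauchy–Schwarz,
$$
\mathbb E_s\|[H_s,\rho_\theta]\|_1\le2\,\mathbb E_s\big(\operatorname{Tr}H_s^2\rho_\theta\big)^{1/2}\le16\varepsilon\|f\|_2 .
$$

Let $\Pi:=\prod_i\Pi_i$. The commutator has zero partial trace over the system, so $\Pi$ annihilates it. The semigroup $e^{\theta\mathcal L_s}$ is unital, and $\operatorname{Re}\operatorname{Tr}[X^\dagger\mathcal L_s(X)]\le-\gamma\|X\|_2^2$ for traceless $X$. Thus $\|e^{\theta\mathcal L_s}-\Pi\|_\diamond\le2^ne^{-\gamma\theta}$.

It follows that $e^{\theta\mathcal L_s}$ multiplies the trace norm of the commutator by at most $\min\{1,2^ne^{-\gamma\theta}\}$. The integral of this factor over $[0,\infty)$ is at most $2n/\gamma$. We obtain
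$$
\mathbb E_s\tfrac12\|e^{t\mathcal L_s}\rho-e^{t\mathcal L_0}\rho\|_1\le8\varepsilon\|f\|_2\min\{t,4n/\bar\alpha\}.
\tag{6}
$$

Let hybrid $j$ answer the first $j$ calls with $\mathcal L_0$ and all later calls with $\mathcal L_s$. Hybrids $j-1$ and $j$ differ only at call $j$. Just before that call, the classical history, the duration $t_j$ and the conditional state are distributed as under $\mathcal L_0$, independently of $s$. Apply (6) for each history, use contractivity for the rest of the protocol, and sum over $j$. This yields
$$
\frac13\le8\varepsilon\|f\|_2\;\mathbb E_{\mathcal L_0}\sum_j\min\{t_j,4n/\bar\alpha\}
\le8\varepsilon\|f\|_2\min\{T,4nN/\bar\alpha\}. \qquad\square
$$

### 3.2 Flattening a monomial

For $x\in\{\pm1\}^n$ write $\bar x:=n^{-1}\sum_ix_i$. The quantities $r$ and $\mathcal E$ are those of (1).

**Lemma 3.2 (Flattened monomial).** *Let $k\le K\le n$ and $C\ge1$. There is a real polynomial $\varphi$ of degree at most $K$ such that, on $[-1,1]$,*
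$$
|\varphi(u)|\le|u|^k,\qquad|\varphi(u)-u^k|\le\frac1{16C},
$$
*and such that $(\mathbb E_x\varphi(\bar x)^2)^{1/2}\le2n\,e^{-c_k\mathcal E}$ with $c_k:=1/(28000k)$.*

*Proof.* If $Kr<136k$, then $\mathcal E\le136k\log(2n)$, and $\varphi(u)=u^k$ suffices.

Otherwise, choose an odd $d\in[32/r,34/r]$ and put $\ell:=\lfloor K/(4d)\rfloor$. Then $\ell\ge k$ and $\ell\ge Kr/272$. Define
$$
a(u):=\Pr\big[\operatorname{Bin}(2\ell,1-q_d(u))\ge\ell\big],\qquad\varphi(u):=u^ka(u).
$$
The degree of $\varphi$ is at most $k+4\ell(d-1)\le K$. On $[-1,1]$ we have $0\le a\le1$. A union bound over sets of $\ell$ trials, together with (5), gives
$$
a(u)\le(2d|u|)^{2\ell},\qquad1-a(u)\le\big(2/(d|u|)\big)^{2\ell}.
$$
Since $2\ell\ge k$, the second inequality implies
$$
|\varphi(u)-u^k|\le|u|^k\min\{1,2/(d|u|)\}^k\le(2/d)^k\le1/(16C).
$$

Put $m:=n/(4d^2)\ge nr^2/4624$. For every integer $0\le j\le\ell$, the first inequality gives $\varphi(u)^2\le(2du)^{2j}$. Since $\mathbb E\bar x^{2j}\le(2j-1)!!\,n^{-j}\le(j/n)^j$, we get
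$$
\mathbb E\varphi(\bar x)^2\le(j/m)^j,
$$
where the right side is read as $1$ for $j=0$.

If $\ell\le m/e$, take $j=\ell$. The inequality $\log y\ge\frac12\log(1+y)$ for $y\ge e$ gives the bound $e^{-\psi(\ell,m)/2}$. If $\ell>m/e$, take $j=\lfloor m/e\rfloor$, which gives $e^{1-m/e}\le e^{1-\psi(\ell,m)/3}$.

Finally, $\psi(\ell,m)\ge\mathcal E/4624$ by monotonicity and homogeneity. In both cases the root mean square is at most $2e^{-\mathcal E/28000}$. $\square$

**Theorem 3.3 (Lower bound for general protocols).** *Let $k\le K\le n$, $C\ge1$ and $0<\varepsilon\le\bar\alpha n/(32k)$. Every general protocol that is a $(C,\varepsilon)$-learner for $K$-local targets satisfies*
$$
T\ge\frac{e^{c_k\mathcal E}}{48n\varepsilon},\qquad
N\ge\frac{\bar\alpha\,e^{c_k\mathcal E}}{192n^2\varepsilon}.
$$
*Its output is not required to be local or physical.*

*Proof.* Apply Lemma 3.1 with $f(x)=\varphi(\bar x)$ and $g(x)=\bar x^k$. The targets $\mathcal L_s^f$ are $K$-local. Some $x$ has $|\bar x|\le1/n\le1/3$, and $\varphi(1)\ge15/16$. Hence $\max f-\min f\ge1/2$.

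Expand $g$ as an average over the $n^k$ ordered tuples of sites. At most $kn^{k-1}$ tuples contain a given site. Each contributes a commutator of norm at most $16\varepsilon n^{-k}$. The strength of $\mathcal L_s^g$ is therefore at most $\bar\alpha/2+16k\varepsilon/n\le\bar\alpha$, so it is a model. Lemma 3.2 supplies the remaining hypotheses and the bound on $\|f\|_2$. $\square$

## 4 Robust inversion of process shadows

### 4.1 A contractive damping map

On one qubit, a process-shadow experiment produces a record $o=(\phi,\omega)$. Here $\phi$ and $\omega$ are the prepared and observed Pauli eigenprojectors. For a one-qubit superoperator $\Phi$, define
$$
\pi_o(\Phi):=\tfrac1{18}\operatorname{Tr}[\omega\,\Phi(\phi)],\qquad
\Xi_o(X):=2\operatorname{Tr}[(3\phi-I)X]\,(3\omega-I).
$$
For an $n$-qubit channel $\Phi$, the record $(o_1,\dots,o_n)$ has probability $(\pi_{o_1}\otimes\dots\otimes\pi_{o_n})(\Phi)$. The identity $\sum_\omega\frac13\operatorname{Tr}[\omega X](3\omega-I)=X$ and its adjoint give the first of the relations
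$$
\sum_o\pi_o(\Phi)\,\Xi_o=\Phi,\qquad
\|\Xi_o\|_\diamond\le2\|3\phi-I\|_\infty\|3\omega-I\|_1=12 .
\tag{7}
$$

Let $\mathcal S$ be a linear map from one-qubit superoperators to superoperators. We write $\mathrm{Id}$ for the identity map on superoperators. Define $\|\mathcal S\|_*$ as the least constant such that
$$
\|(\mathcal S\otimes\mathrm{Id})\Phi\|_\diamond\le\|\mathcal S\|_*\|\Phi\|_\diamond
$$
for all superoperators $\Phi$ on the qubit and an arbitrary side system. This is a norm. Applying $\mathcal S$ to one qubit at a time gives $\|\mathcal S^{\otimes n}\Phi\|_\diamond\le\|\mathcal S\|_*^n\|\Phi\|_\diamond$.

**Lemma 4.1 (Two norm bounds).**

*(a) For any superoperators $\Theta_o$, the map $\Phi\mapsto\sum_o\pi_o(\Phi)\Theta_o$ has $*$-norm at most $\max_o\|\Theta_o\|_\diamond$.*

*(b) If $a\ge0$ and $z\ge-a/16$, the map $\Phi\mapsto a\,\chi_{I,I}(\Phi)\,\mathrm{id}+z\Phi$ has $*$-norm at most $a+z$.*

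*Proof.* (a) In the presence of a side system, the image of $\Phi$ is the average over $\phi$ of the following composition. Prepare a fresh qubit in the state $\phi$. Apply $\Phi$ to it and the side system. Measure the fresh qubit with the POVM $\{\omega/3\}$. Finally, apply $\Theta_{(\phi,\omega)}$ to its own input register and discard the outcome.

The preparation and measurement are channels. The last step has diamond norm at most $\max_o\|\Theta_o\|_\diamond$, because the trace norms of the diagonal blocks of a matrix sum to at most its trace norm.

(b) For one-qubit Paulis $U$ and $V$, the map $\Phi\mapsto U\Phi(U\bullet V)V$ has $*$-norm one. The average of these sixteen maps is $\Phi\mapsto\chi_{I,I}(\Phi)\,\mathrm{id}$, and the map with $U=V=I$ is $\mathrm{Id}$. The stated map is thus a combination of them with nonnegative weights summing to $a+z$. $\square$

Call a record a *flip* if $\omega$ is orthogonal to $\phi$. Let $b_o:=0$ for a flip and $b_o:=1$ otherwise. Put $\kappa:=\sum_ob_o\pi_o$, and define
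$$
\mathcal S_z(\Phi):=(1-z)\,\kappa(\Phi)\,\mathrm{id}+z\Phi,\qquad
\mathcal N_z:=\mathcal S_z^{\otimes n}.
$$

**Lemma 4.2 (Properties of the damping map).**

*(a) For $z\in[-1/72,1]$, the map $\mathcal N_z$ contracts the diamond norm.*

*(b) We have $\mathcal N_z(\mathrm{id})=\mathrm{id}$. If $\Delta\in V_K$, then $\mathcal N_z\Delta$ is a $V_K$-valued polynomial in $z$ of degree at most $K$.*

*(c) If $\Delta\in V_k$ and $0<x\le1$, then $\|\Delta\|_\diamond\le(4/x)^k\|\mathcal N_x\Delta\|_\diamond$.*

*Proof.* Let $\tau(\Phi):=\sum_o\pi_o(\Phi)=\frac12\operatorname{Tr}\Phi(I)$. We sum over the six flips and use $4\chi_{I,I}=\frac12\sum_P\operatorname{Tr}[P\Phi(P)]$:
$$
(\tau-\kappa)(\Phi)=\frac1{18}\sum_{P\in\{X,Y,Z\}}\Big(\tau(\Phi)-\tfrac12\operatorname{Tr}[P\Phi(P)]\Big)=\frac29\big(\tau(\Phi)-\chi_{I,I}(\Phi)\big).
$$
Thus $\kappa=\frac79\tau+\frac29\chi_{I,I}$. On the stated interval, $z\ge-(1-z)/72$. The two parts of Lemma 4.1 then give
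$$
\|\mathcal S_z\|_*\le\tfrac79(1-z)+\big(\tfrac29(1-z)+z\big)=1,
$$
which proves (a).

Since $\kappa(\mathrm{id})=1$, the map $\mathcal S_z$ fixes $\mathrm{id}$. On a term $P\bullet Q$, only the tensor factors in its support therefore depend on $z$, and the support cannot grow. Hermiticity of the $\chi$-matrix is preserved. This proves (b).

The map $\Phi\mapsto\kappa(\Phi)\mathrm{id}$ is a projection, so $\mathcal N_y\mathcal N_x=\mathcal N_{yx}$. By (a), $\|\mathcal N_z\Delta\|_\diamond\le\|\mathcal N_x\Delta\|_\diamond$ for $z\in[0,x]$. Part (c) follows from (P2) and $\mathcal N_1=\mathrm{Id}$. $\square$

### 4.2 Estimating the damped generator

Define the damped snapshot $\Theta_{o,z}:=(1-z)b_o\,\mathrm{id}+z\,\Xi_o$. Bounding each factor separately shows that a tensor product of $n$ snapshots has norm $e^{\mathcal O(nz)}$. The next lemma shows that the term linear in $z$ disappears from the second moment.

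**Lemma 4.3 (Second moment).** *Let $\Phi$ be any $n$-qubit channel, let $F$ be a test, and let $0\le z\le1/25$. For a process-shadow record of $\Phi$, the real random variable $Y:=F(\bigotimes_i\Theta_{o_i,z})$ satisfies*
$$
\mathbb EY=F(\mathcal N_z\Phi),\qquad\mathbb EY^2\le(1+143z^2)^n .
$$

*Proof.* The snapshots preserve Hermiticity, so $Y$ is real. By (7), $\sum_o\pi_o(\cdot)\Theta_{o,z}=\mathcal S_z$, which gives the mean.

Let $\mathcal M:=\sum_o\pi_o(\cdot)\,\Theta_{o,z}\otimes\Theta_{o,z}$. After reordering tensor factors, $\mathbb EY^2=(F\otimes F)(\mathcal M^{\otimes n}\Phi)$. Since $F\otimes F$ is again a test, it suffices to prove $\|\mathcal M\|_*\le1+143z^2$.

Put $A_o:=\Xi_o\otimes\mathrm{id}+\mathrm{id}\otimes\Xi_o$. Then
$$
\Theta_{o,z}\otimes\Theta_{o,z}=z(1-z)A_o+\Big[(1-z)^2b_o\,\mathrm{id}-z(1-z)(1-b_o)A_o+z^2\,\Xi_o\otimes\Xi_o\Big].
$$
By (7), the first term contributes the map $\Psi\mapsto z(1-z)(\Psi\otimes\mathrm{id}+\mathrm{id}\otimes\Psi)$ to $\mathcal M$. Its $*$-norm is at most $2z(1-z)$.

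For each record, one of the first two terms in the bracket vanishes. Since $z\le1/25$, the bracket has diamond norm at most
$$
\max\{(1-z)^2,\,24z(1-z)\}+144z^2=(1-z)^2+144z^2 .
$$
Lemma 4.1(a) now gives $\|\mathcal M\|_*\le2z(1-z)+(1-z)^2+144z^2=1+143z^2$. $\square$

To use the locality of the target, we extrapolate in $z$. Given $x\in(0,1]$ and an integer $\ell\ge1$, set
$$
R:=\min\{x,\,1/25,\,\sqrt{\ell/n}\},\qquad z_j:=jR/\ell\quad(1\le j\le\ell).
$$
Define the Lagrange extrapolant
$$
\widetilde{\mathcal N}_{x,\ell}:=\sum_{j=1}^\ell\lambda_j\,\mathcal N_{z_j},\qquad
\lambda_j:=\prod_{i\ne j}\frac{x-z_i}{z_j-z_i}.
$$

**Lemma 4.4 (Extrapolation).**

*(a) On $V_m$ with $m<\ell$, we have $\widetilde{\mathcal N}_{x,\ell}=\mathcal N_x$.*

*(b) If $\Delta\in V_K$ and $\ell\ge288Kx$, then $\|\widetilde{\mathcal N}_{x,\ell}\Delta\|_\diamond\le2\|\Delta\|_\diamond$.*

*(c) Suppose that $x\le1/25$ or $\ell\le2nx^2$. Let $\mathcal L$ be a target, $\mathcal F$ a finite set of tests, and $0<\eta\le\Lambda$. With probability at least $1-\delta$, all the numbers $F(\widetilde{\mathcal N}_{x,\ell}\mathcal L)$ with $F\in\mathcal F$ can be estimated to error $\eta$ from*
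$$
\mathcal O\Big((\Lambda/\eta)^4\,e^{\mathcal O(\psi(\ell,nx^2))}\log(2\ell|\mathcal F|/\delta)\Big)
$$
*process-shadow experiments at a single time $t\le1/\Lambda$.*

*Proof.* Part (a) follows from Lemma 4.2(b).

For (b), normalize $\|\Delta\|_\diamond=1$ and let $g(z):=\mathcal N_z\Delta$. Lemma 4.2 and (P1) give $\|g_j\|_\diamond\le(72K)^j/j!$. With $y:=72Kx\le\ell/4$, it follows that $\|g^{(\ell)}\|_\diamond\le(72K)^\ell e^y$ on $[0,x]$. We apply the Lagrange remainder formula to each test of $g$ and obtain
$$
\|\widetilde{\mathcal N}_{x,\ell}\Delta-g(x)\|_\diamond\le\frac{y^\ell e^y}{\ell!}\le\Big(\frac{e^{5/4}}4\Big)^\ell\le1 .
$$
Since $\|g(x)\|_\diamond\le1$, this proves (b).

For (c), let $W:=\sum_j|\lambda_j|\ge1$, $\eta':=\eta/W$ and $t:=\eta'/\Lambda^2$. Use median of means to estimate every $F(\mathcal N_{z_j}e^{t\mathcal L})$ to error $t\eta'/2$. By Lemma 4.3 and a union bound, one data set of size
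$$
\mathcal O\big((W\Lambda/\eta)^4e^{143nR^2}\log(2\ell|\mathcal F|/\delta)\big)
$$
suffices for all $F$ and $j$. Subtract $F(\mathrm{id})$ and divide by $t$. By (3) and Lemma 4.2, the result is within $\eta'$ of $F(\mathcal N_{z_j}\mathcal L)$. Combining these estimates with the weights $\lambda_j$ gives error at most $\eta$.

It remains to show that $\log W+nR^2=\mathcal O(\psi(\ell,nx^2))$. If $R=x$, then $x$ is a node and $W=1$. In this case $nx^2\le\ell$, so $nR^2\le2\psi(\ell,nx^2)$.

If $R<x$, the hypothesis implies $\ell\le2nx^2$. Hence $nR^2\le\ell=\mathcal O(\psi(\ell,nx^2))$. Moreover,
$$
W\le\sum_{j=1}^\ell\frac{(x\ell/R)^{\ell-1}}{(j-1)!(\ell-j)!}=\frac{(2x\ell/R)^{\ell-1}}{(\ell-1)!}\le(2ex/R)^\ell .
$$
Since $x/R\le\max\{25,\sqrt{nx^2/\ell}\}$, we conclude that $\log W=\mathcal O(\psi(\ell,nx^2))$. $\square$

### 4.3 The learning guarantee

**Theorem 4.5 (Matching upper bound).** *Let $k\le K\le n$, $C\ge1$, $0<\varepsilon\le\Lambda$ and $\delta\in(0,1)$. There is a protocol that, for every $K$-local target, returns $\widehat{\mathcal L}\in\mathfrak L_{k,\bar\alpha}$ with $\|\widehat{\mathcal L}-\mathcal L\|_\diamond\le C\cdot\mathrm{opt}+\varepsilon$ with probability at least $1-\delta$. It uses*
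$$
n^{\mathcal O_k(1)}(\Lambda/\varepsilon)^4\,e^{\mathcal O(\mathcal E)}\log(2/\delta)
$$
*process-shadow experiments at a single time $t\le1/\Lambda$. No bound on its classical running time is asserted.*

*Proof.* **Case $r\le1/900$.** We may assume $r\ge1/\max\{n,900\}$. For smaller $r$, we run the protocol at this value, where the guarantee is stronger and $\mathcal E\le nr^2\le1$. Thus $C\le n^{\mathcal O_k(1)}$. Set
$$
x:=36r\le1/25,\qquad\ell:=k+1+\lceil288Kx\rceil,\qquad\eta:=\varepsilon/C .
$$
Lemma 4.4(c) gives $\eta$-accurate estimates $\widehat y_F$ of $F(\widetilde{\mathcal N}_{x,\ell}\mathcal L)$ for all $F\in\mathcal F_k$. The model class is compact, and we output
$$
\widehat{\mathcal L}\in\operatorname*{argmin}_{\mathcal L'\in\mathfrak L_{k,\bar\alpha}}\ \max_{F\in\mathcal F_k}\big|F(\mathcal N_x\mathcal L')-\widehat y_F\big| .
$$

Let $\mathcal L^*$ attain $\mathrm{opt}$. Since $\mathcal L-\mathcal L^*\in V_K$, parts (a) and (b) of Lemma 4.4 bound the objective at $\mathcal L^*$ by $2\,\mathrm{opt}+\eta$. The same bound then holds at $\widehat{\mathcal L}$. By (4),
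$$
\|\mathcal N_x(\widehat{\mathcal L}-\mathcal L^*)\|_\diamond\le8\,\mathrm{opt}+4\eta .
$$
We have $1\le(4/x)^k\le C/9$. Lemma 4.2(c) therefore gives
$$
\|\widehat{\mathcal L}-\mathcal L\|_\diamond\le\mathrm{opt}+(4/x)^k(8\,\mathrm{opt}+4\eta)\le C\cdot\mathrm{opt}+\varepsilon .
$$
The sample bound follows from $\log|\mathcal F_k|=\mathcal O_k(n^k)$ and
$$
\psi(\ell,nx^2)\le\psi(k+2,n)+\psi(288Kx,nx^2)=\mathcal O_k(\log n)+\mathcal O(\mathcal E).
$$

**Case $r>1/900$.** Here $\psi(K,n)=\mathcal O(\mathcal E)$, so we can afford to learn the whole target. Take $x=1$, $\ell=K+1\le2n$ and $\eta=\varepsilon/8$. Then $\widetilde{\mathcal N}_{1,\ell}\mathcal L=\mathcal L$, and Lemma 4.4(c) estimates $F(\mathcal L)$ for all $F\in\mathcal F_K$. The cost is as claimed, because $\log|\mathcal F_K|=e^{\mathcal O(\psi(K,n))}$.

Choose an element of $V_K$ that agrees with all estimates to within $\eta$. By (4), it is within $\varepsilon/2$ of $\mathcal L$. A model nearest to it is within $\mathrm{opt}+\varepsilon$ of $\mathcal L$. $\square$

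## 5 Learning with polynomial resources

The polynomial-time protocols in this section use the coefficient estimator of Zhou and Gong [5]. It evaluates the global inversion formula of [1, Lem. 3.1] by sampling. For a uniformly random Pauli string $U$, Pauli orthogonality gives
$$
\chi_{P,Q}(\Phi)=\mathbb E_U\,2^{-n}\operatorname{Tr}[QUP\,\Phi(U)].
$$
The operator $QUP$ is a known phase times a Pauli string. Prepare a uniformly random state from a product eigenbasis of $U$, apply the channel $\Phi$, and measure that string. The product of the phase, the input eigenvalue and the outcome has modulus one and mean $\chi_{P,Q}(\Phi)$.

By (3) and Hoeffding's inequality, all coefficients of a target with $|S_v|\le k$ can thus be estimated to error $\eta$ using $\operatorname{poly}_k(n,\Lambda/\eta)$ product-Pauli experiments and classical operations.

**Proposition 5.1 (Stability of truncation).** *Let $\mathcal L^{\le k}:=\sum_{|S_{(P,Q)}|\le k}\chi_{P,Q}\,P\bullet Q$. For every integer $L\ge k$,*
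$$
\|\mathcal L^{\le k}-\mathcal L\|_\diamond\le\mathrm{opt}+e(15L)^k\Big(\mathrm{opt}+15^{-L}\sum_{|S_v|>L}|\chi_v|\Big).
$$
*For $0<\varepsilon\le\Lambda/2$, this gives learners with $\operatorname{poly}_k(n,\Lambda/\varepsilon)$ samples and running time, whose output need not be physical. They achieve $C=\mathcal O_k(K^k)$ for $K$-local targets, and $C=\mathcal O_k(\log^k(\Lambda/\varepsilon))$ for targets with $\|\chi\|_{\mathrm{loc},1}\le\bar\alpha$.*

*Proof.* Let $\mathcal L^*$ attain $\mathrm{opt}$. Split $\Delta:=\mathcal L-\mathcal L^*=\sum_j\Delta_j$ according to the support size $j=|S_v|$. Take the $n$-th tensor power of the map in Lemma 4.1(b) with $a=1-z$. It sends $\Delta$ to $\sum_jz^j\Delta_j$, and it is a contraction for $|z|\le1/15$.

The terms with $j>L$ come from $\mathcal L$ alone. By (2), the polynomial $\sum_{j\le L}z^j\Delta_j$ is bounded on this interval by the quantity in parentheses. Apply (P1), sum over $j\le k$, and use $\sum_{j\le k}\Delta_j=\mathcal L^{\le k}-\mathcal L^*$. This proves the inequality.

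For a $K$-local target take $L=K$. If $\|\chi\|_{\mathrm{loc},1}\le\bar\alpha$, the tail sum is at most $\bar\alpha n$. Some $L=\mathcal O_k(\log(\Lambda/\varepsilon))$ then makes its contribution at most $\varepsilon/2$. In both cases, estimate the coefficients of $\mathcal L^{\le k}$ to total absolute error $\varepsilon/2$. $\square$

Replacing the output by a nearest model turns a $(C,\varepsilon)$-learner into a $(2C+1,2\varepsilon)$-learner with physical output. This step needs no further samples, but it need not be efficient.

**Corollary 5.2 (Optimal factors).** *Fix $a,c>0$ and let $\varepsilon=\bar\alpha n^{-a}$. Consider the following orders of $C$ as $n\to\infty$:*

1. *$(n/\log n)^{k/2}$ for unrestricted targets;*
2. *$K^k$ for $K$-local targets with $k\le K\le n^{1/2-c}$;*
3. *$(\log n)^k$ for targets with $\|\chi\|_{\mathrm{loc},1}\le\bar\alpha$.*

*In each case, polynomially many product-Pauli experiments attain a factor of that order. No general protocol with polynomial $N$, or with polynomial $\bar\alpha T$, attains a factor $C\geq 1$ of smaller order.*

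*Proof.* By Theorems 3.3 and 4.5, polynomial resources suffice for $K$-local targets exactly when $\mathcal E=\mathcal O(\log n)$. For $K=n$ we have $\mathcal E=\Theta(nr^2)$, which gives case 1.

In case 2, $\mathcal E\le Kr\log(1+n)$. If $Kr\ge1$, then $nr/K\ge n^{2c}$, and hence $\mathcal E\ge2cKr\log n$. The condition is therefore $Kr=\mathcal O(1)$.

In case 3, Proposition 5.1 gives the upper bound. For the lower bound, use the targets of Theorem 3.3 with $K=\lfloor\frac12\log n\rfloor$. By (P1), the coefficients of $\varphi$ satisfy $\sum_jj|\varphi_j|\le Ke^K$. The terms of $\bar x^j$ that involve a given site have total weight at most $j/n$. For large $n$, all these targets thus satisfy
$$
\|\chi\|_{\mathrm{loc},1}\le\tfrac38\bar\alpha+16\varepsilon Ke^K/n\le\bar\alpha .
$$
The computation in case 2 now gives $C=\Omega(K^k)$. $\square$

Knowing the interaction structure reduces the loss but does not remove it. Let $E$ be a set of nonempty regions of size at most $k$ that contains all singletons. Restrict the models to decompositions with terms on $E$, and measure $\mathrm{opt}$ from this smaller class.

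**Theorem 5.3 (Supplied hypergraphs).** *Consider unrestricted targets and $0<\varepsilon\le\bar\alpha/32$. A valid model with $C=\mathcal O_k(\sqrt{|E|})$ can be found with $\operatorname{poly}_k(n,\bar\alpha/\varepsilon)$ product-Pauli experiments and arithmetic operations. Every general protocol with polynomial $N$ or polynomial $\bar\alpha T$ has $C=\Omega(\sqrt{|E|}/\log^{k/2}n)$.*

*Proof.* At most $16^k|E|$ coefficients are supported inside regions of $E$. Estimate this vector to Euclidean error $\eta$. Then find a model whose coefficient vector minimizes the Euclidean distance to the estimate, up to additive error $\eta$. This is a semidefinite program of polynomial size, since positivity and the norm bound of each local term are linear matrix inequalities.

By (2), a best model $\mathcal L^*$ has objective value at most $\mathrm{opt}+\eta$. The triangle inequality, Cauchy–Schwarz and (2) give
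$$
\|\widehat{\mathcal L}-\mathcal L^*\|_\diamond\le4^k\sqrt{|E|}\,(2\,\mathrm{opt}+3\eta).
$$
Taking $\eta=\varepsilon/(3\cdot4^k\sqrt{|E|})$ proves the upper bound.

For the lower bound, let
$$
g(x):=\frac1{|E|}\sum_{e\in E}\prod_{i\in e}x_i,\qquad f:=g\cdot\mathbf 1\{|g|>1/(16C)\}.
$$
Each $\mathcal L^g_s$ has strength at most $\bar\alpha/2+16\varepsilon\le\bar\alpha$. We have $\max f=1$, and $\min f\le0$ because $g$ has mean zero. Thus Lemma 3.1 applies.

Hypercontractivity states that $\|g\|_p\le(p-1)^{k/2}\|g\|_2$ for functions of degree at most $k$ and $p\ge2$ [20, Thm. 9.21]. Here $\|g\|_2=|E|^{-1/2}$. Take $p:=(\sqrt{|E|}/(16eC))^{2/k}$. Markov's inequality gives
$$
\|f\|_2^2\le\Pr[|g|>1/(16C)]\le e^{2-p},
$$
where the case $p<2$ is trivial. Polynomial resources therefore force $p=\mathcal O(\log n)$. $\square$

## 6 Error amplification under local inversion

The *$w$-local data* of $\mathcal L$ are the exact functions
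$$
t\longmapsto2^{-n}\operatorname{Tr}[P\,e^{t\mathcal L}(Q)],\qquad t\ge0,\quad|S_{(P,Q)}|\le w .
$$
The protocol of [1] estimates these functions for $w=k$ and keeps nothing else. We consider entrywise guarantees of the form
$$
|\widehat\chi_v-\chi_v(\mathcal L)|\le A\cdot\mathrm{opt}+\varepsilon\qquad(1\le|S_v|\le k),
\tag{8}
$$
with $A\ge1$. By (2), comparing with a best model instead of $\mathcal L$ changes $A$ by at most one.

**Theorem 6.1 (Optimal amplification from local data).** *Let $k\le w\le n$. Some function of the $w$-local data satisfies (8) for all targets with $\varepsilon=0$ and $A=\mathcal O_k((1+n/w^2)^{k-1})$. Conversely, every such function satisfying (8) for all targets with $\varepsilon\le2^{-k-2}\bar\alpha$ has $A=\Omega_k((1+n/w^2)^{k-1})$.*

*Proof.* **Upper bound.** Fix $v=(P,Q)$ and let $s:=|S_v|$. For a Pauli string $B$ supported outside $S_v$, write $vB:=(PB,QB)$.

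By local inversion [1, Sec. 3.2], the time derivatives at zero of the overlaps on $S_v\cup\operatorname{supp}B'$ determine the sum of $\chi_{vB}$ over all $B$ that agree with $B'$ on $\operatorname{supp}B'$. This identity does not require $\mathcal L$ to be local. Summing over all $B'$ of weight $j$ gives $\sum_B\binom{\operatorname{wt}B}{j}\chi_{vB}$. Hence the data determine
$$
\widehat\chi_v:=\sum_Bp(\operatorname{wt}B)\,\chi_{vB}
$$
for every polynomial $p$ of degree at most $w-s$.

Let $d$ be the largest odd integer not exceeding $w/k$, so that $d\ge w/(3k)$. Take
$$
p(y):=q_d\big(\sqrt{y/n}\big)^{k-s}\prod_{j=1}^{k-s}(1-y/j).
$$
Its degree is $(k-s)d\le w-s$. It equals $1$ at zero and vanishes at $1,\dots,k-s$. By (5), $|p|\le(1+n/d^2)^{k-1}$ on $[0,n]$.

The error $\widehat\chi_v-\chi_v$ thus involves only coefficients with support size above $k$. For a best model $\mathcal L^*$, these are entries of $\chi(\mathcal L-\mathcal L^*)$ in distinct rows and columns. Their absolute values sum to at most its trace norm, which is at most $\mathrm{opt}$ by (2).

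**Lower bound.** Put $m:=n-1$. Since $A\ge1$, we may assume $k\ge2$ and $w^2\le m/2$.

Let $p$ be a real polynomial of degree at most $w$ with $|p|\le1$ on $\{0,\dots,m\}$. By (P3), its supremum $M$ on $[0,m]$ satisfies $M\le1+w^2M/m$. Hence $M\le2$. Put $\nu_j:=(-1)^j\binom{k-1}j$. The mean value theorem for finite differences and repeated use of (P3) give
$$
\Big|\sum_j\nu_jp(j)\Big|\le\sup_{[0,m]}|p^{(k-1)}|\le\xi:=2(2w^2/m)^{k-1}.
$$
By Hahn–Banach, there is $\mu\in\mathbb R^{m+1}$ with $\|\mu\|_1\le\xi$ such that $\sum_j(\nu_j-\mu_j)p(j)=0$ for all $p$ of degree at most $w$.

Let $\mathcal B_j$ be the average of $Z_1Z_S\bullet Z_1Z_S-\mathrm{id}$ over all $j$-subsets $S$ of $\{2,\dots,n\}$. Put $\beta:=2^{-k}\bar\alpha$. With superscripts denoting positive and negative parts, define
$$
\mathcal L_\pm:=\beta\sum_{j=0}^m(\nu_j^\pm+\mu_j^\mp)\,\mathcal B_j .
$$
These are Lindbladians of diamond norm at most $3\bar\alpha$. Their $\nu$-parts belong to $\mathfrak L_{k,\bar\alpha}$. Their two values of $\mathrm{opt}$ therefore sum to at most $2\beta\xi$.

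Every Pauli string is an eigenvector of $\mathcal B_j$. If its factors $X$ and $Y$ occupy the set $D$, the eigenvalue is $\mathbb E_S(-1)^{|D\cap(S\cup\{1\})|}-1$. This is a polynomial in $j$ of degree at most $|D|$, because $S$ contains $a$ given sites with probability $\binom ja/\binom ma$. Consequently $\mathcal L_+$ and $\mathcal L_-$ have the same eigenvalues on all strings of weight at most $w$. Their $w$-local data coincide.

Their coefficients $\chi_{Z_1,Z_1}$ differ by at least $\beta(1-\xi)$. Thus (8) forces $\beta(1-\xi)\le2A\beta\xi+\beta/2$. This gives $3A\ge2A+1\ge1/(2\xi)$. $\square$

For $k\ge2$, a constant entrywise factor from such data therefore requires overlaps on $\Omega(\sqrt n)$ qubits.

## 7 Lower bound for Pauli measurements in the realizable model

We now adopt the access model of [1, Sec. 7], without its cap on the evolution time. Each shot prepares an arbitrary product state, evolves it, and measures every qubit in a Pauli basis. The settings may depend on earlier shots. The hard family is a Pauli noise model written in a frame rotated away from the measurement axes.

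**Theorem 7.1 (Optimality of the exponent $2k$).** *Let $0<\varepsilon\le\bar\alpha n/(64k)$. Suppose such a protocol learns every $\mathcal L\in\mathfrak L_{k,\bar\alpha}$ to diamond error $\varepsilon$ with probability at least $2/3$. Then*
$$
N\ge\frac{\bar\alpha^2}{4096\,\varepsilon^2}\binom nk^2 .
$$

*Proof.* Let $W_\pm:=(X\pm Y)/\sqrt2$ and $\mathcal Q_\pm:=\frac12(W_+\bullet W_+\pm W_-\bullet W_-)$. The map $\mathcal Q_-$ exchanges $X$ and $Y$ and annihilates $I$ and $Z$. Put $M:=\binom nk$ and $\zeta:=16\varepsilon/M$. For $\theta\in[-1,1]^M$, define
$$
\mathcal L^{\theta}:=\mathcal L_0+\zeta\sum_{|S|=k}\big(\mathcal Q_+^{\otimes S}+\theta_S\,\mathcal Q_-^{\otimes S}-\mathrm{id}\big),
$$
where $\mathcal L_0$ is the depolarizing generator of Section 3.

The map $\mathcal Q_+^{\otimes S}+\theta_S\mathcal Q_-^{\otimes S}$ is a mixture of conjugations by products of $W_\pm$, with probabilities $2^{-k}(1\pm\theta_S)$. Hence $\mathcal L^\theta$ is a sum of $k$-local Lindbladians of strength at most $\bar\alpha/2+2\zeta Mk/n\le\bar\alpha$.

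**Separation.** The strings over $\{I,W_+,W_-,Z\}$ form an orthonormal operator basis. The Choi operator of $\mathcal L^\theta-\mathcal L^{\theta'}$ is diagonal in the corresponding basis. For sign vectors at Hamming distance $h$, its trace norm is $2\zeta h$. Thus $\|\mathcal L^\theta-\mathcal L^{\theta'}\|_\diamond\ge2\zeta h$.

Draw a uniform sign vector $\theta$, and round the output to a nearest generator indexed by a sign vector. On success, at most $\varepsilon/\zeta=M/16$ signs are wrong. The expected number of wrong signs is therefore at most $3M/8$.

Assouad's lemma [21] bounds this expectation below by $\frac M2(1-d_{\max})$. Here $d_{\max}$ is the largest total variation distance between the transcript laws of two sign vectors differing in one coordinate. Hence $d_{\max}\ge1/4$.

**Information in one shot.** Every string over $\{I,W_+,W_-,Z\}$ is an eigenvector of each term of $\mathcal L^\theta$. The terms therefore commute, and
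$$
\partial_{\theta_S}e^{t\mathcal L^\theta}=t\zeta\,\mathcal Q_-^{\otimes S}e^{t\mathcal L^\theta}.
$$
Let $\sigma$ be the evolved state and let $\{E_x\}$ be the measurement. The Fisher information of the shot about $\theta_S$ is $t^2\zeta^2J(\sigma)$, where
$$
J(\sigma):=\sum_x\frac{\operatorname{Tr}[E_x\mathcal Q_-^{\otimes S}(\sigma)]^2}{\operatorname{Tr}[E_x\sigma]} .
$$

A shot with $t=0$ carries no information. For $t>0$, the state $\sigma$ is a mixture of product states whose Bloch vectors have length at most $e^{-\gamma t}$. Since $J$ is convex, it suffices to bound it on such product states.

On these states $J$ factorizes, and sites outside $S$ contribute $1$. Consider a site in $S$ with Bloch vector $b$. A $Z$-measurement contributes $0$. An $X$-measurement contributes $b_Y^2/(1-b_X^2)\le|b|^2$, and a $Y$-measurement is symmetric. The Fisher information is therefore at most
$$
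\zeta^2t^2e^{-2\gamma t}\le\zeta^2/(e\gamma)^2\le\zeta^2/\bar\alpha^2 .
$$

**Conclusion.** By the chain rule, the adaptive transcript has Fisher information at most $N\zeta^2/\bar\alpha^2$ about $\theta_S$. By Cauchy–Schwarz, the probability of any event has derivative at most $\frac12\sqrt N\zeta/\bar\alpha$ in absolute value. Integrating over $\theta_S\in[-1,1]$ gives $1/4\le d_{\max}\le\sqrt N\zeta/\bar\alpha$, which is the claim. $\square$

**Remark 7.2.** Sitewise coefficient error $\varepsilon$ implies diamond error at most $2n\varepsilon$ [1, Lem. 5.2]. For $\varepsilon\le\bar\alpha/(128k)$, sitewise recovery in this access model therefore needs $\Omega_k(\bar\alpha^2n^{2k-2}\varepsilon^{-2})$ samples. This matches the generic coefficient guarantee of [1] up to logarithms. Theorem 7.1 makes no claim about entangled probes or other measurement bases.
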